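# Preferences Admitting Multiplier Rules in Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the preferences for which every minimizer of every closed set-valued optimization problem is approximately stationary in the sense of Cuong, Kruger and Thao. The criterion shows that almost transitivity can be replaced in multiplier rules by closedness under limits of improving sequences, a property of lexicographic orders of any length and of ideally convex ordering cones. For locally closed level sets in finite dimensions, the criterion is equivalent to the existence of lower semicontinuous scalarizations.

## 1 Introduction

This paper concerns the model of extremal families of sets developed by Cuong, Kruger and Thao [5,6] for the problem

$$\text{minimize } F(x)\quad\text{subject to } x\in\Omega. \tag{P}$$

The image space $Y$ is a Banach space with a preference given by a level-set mapping $L:Y\rightrightarrows Y$, so that $v$ is preferred to $y$ when $v\in L(y)$. We fix $\bar y\in Y$. A *problem* consists of a Banach space $X$, a mapping $F:X\rightrightarrows Y$ with closed graph, a closed set $\Omega\subset X$, and a point $\bar x\in\Omega$ with $\bar y\in F(\bar x)$.

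Write $L^\circ(y):=L(y)\setminus\{y\}$ and $L^-(y):=L(y)\cup\{y\}$. The preference enters the model through the objects

$$\Theta:=L^\circ(\bar y),\qquad \Xi^\delta:=\{\operatorname{cl}L(y)\mid y\in L^-(\bar y)\cap B_\delta(\bar y)\}\quad(\delta>0). \tag{1.1}$$

The set $\Theta$ determines optimality, and normals to members of $\Xi^\delta$ serve as multipliers. More generally, we allow any set $\Theta\subset Y\setminus\{\bar y\}$ and any nonempty family $\Xi$ of closed subsets of $Y$. The next two definitions restate those in [6], where minimizers are called extremal points.

**Definition 1.1 (Minimizer).** The point $(\bar x,\bar y)$ is a minimizer of (P) if $F(\Omega\cap B_\rho(\bar x))\cap\Theta\cap B_\rho(\bar y)=\emptyset$ for some $\rho>0$.

**Definition 1.2 (Extremality and stationarity).** At $(\bar x,\bar y)$, the triple $\{F,\Omega,\Xi\}$ is

(i) *extremal* if, for some $\rho>0$ and every $\varepsilon>0$, there is an $A\in\Xi$ with $d(\bar y,A)<\varepsilon$ and
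$$F(\Omega\cap B_\rho(\bar x))\cap A\cap B_\rho(\bar y)=\emptyset; \tag{1.2}$$

(ii) *stationary* if, for every $\varepsilon>0$, condition (1.2) holds for some $\rho\in(0,\varepsilon)$ and $A\in\Xi$ with $d(\bar y,A)<\varepsilon\rho$;

(iii) *approximately stationary* if the following property fails for every $\alpha>0$:

> $(R_\alpha)$ Whenever $\rho\in(0,\alpha)$, $A\in\Xi$, $(x_1,y_1),(x_2,y_2)\in B_\alpha(\bar x,\bar y)$, and the distances $d((x_1,y_1),\operatorname{gph}F)$, $d(x_2,\Omega)$, $d(y_2,A)$ are less than $\alpha\rho$, there is a $(u,w)\in\rho\mathbb B$ with $y_1+w\in F(x_1+u)$, $x_2+u\in\Omega$ and $y_2+w\in A$.

We use the following qualification condition and multiplier rule. A subscript $C$ or $F$ indicates that the normal cones $N$ and the coderivative $D^*$ are those of Clarke or Fréchet.

> $(QC)$ For some $\varepsilon>0$, we have $\|x_1^*+x_2^*\|\ge\varepsilon$ whenever $(x_1,y_1)\in\operatorname{gph}F\cap B_\varepsilon(\bar x,\bar y)$, $x_2\in\Omega\cap B_\varepsilon(\bar x)$, $x_1^*\in D^*F(x_1,y_1)(\varepsilon\mathbb B)$, $x_2^*\in N_\Omega(x_2)$ and $\|x_1^*\|+\|x_2^*\|=1$.

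> $(MR)$ For some $M>0$ and every $\varepsilon>0$, one can find $(x_1,y_1)\in\operatorname{gph}F\cap B_\varepsilon(\bar x,\bar y)$, $x_2\in\Omega\cap B_\varepsilon(\bar x)$, $A\in\Xi$, $y_2\in A\cap B_\varepsilon(\bar y)$ and a unit vector $y^*\in N_A(y_2)+\varepsilon\mathbb B$ with
> $$0\in D^*F(x_1,y_1)(y^*)+N_\Omega(x_2)\cap(M\mathbb B)+\varepsilon\mathbb B.$$

**Theorem 1.1** ([6, Sect. 3]). *Let $\{F,\Omega,\Xi\}$ be approximately stationary at $(\bar x,\bar y)$. Then $(QC)_C$ implies $(MR)_C$. If $X$ and $Y$ are Asplund, then $(QC)_F$ implies $(MR)_F$.*

To apply this theorem to a minimizer, one must know that minimizers are approximately stationary. This is a requirement on the preference.

**Definition 1.3 (Adequate family).** The family $\Xi$ is *adequate* for $\Theta$ if $\{F,\Omega,\Xi\}$ is approximately stationary at $(\bar x,\bar y)$ in every problem for which $(\bar x,\bar y)$ is a minimizer.

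Two kinds of assumptions have been used to ensure adequacy in the setting (1.1). The first goes back to Zhu [15] and Mordukhovich, Treiman and Zhu [12]; see also [11, Sect. 5.3]. In the weakened form of [6, Sect. 4], whose labels we keep, it reads:

- (O1) $\liminf_{\Theta\ni y\to\bar y}d(\bar y,L(y))=0$;
- (O5) $\operatorname{cl}L(y)\subset\Theta$ for all $y\in\Theta$.

Condition (O5) is a form of *almost transitivity*. It holds for the closed pointed convex ordering cones treated by Zheng and Ng [13,14], but fails for the lexicographic order on $\mathbb R^2$.

The second assumption is the *asymptotic closedness* of Bao and Mordukhovich [1]. It requires that $\bar y\in\operatorname{cl}L(\bar y)$ and
$$(\operatorname{cl}L(\bar y)+c_k)\cap B_\rho(\bar y)\subset\Theta\quad(k\in\mathbb N) \tag{1.3}$$
for some $\rho>0$ and some sequence $c_k\to0$.

Some assumption is needed, even for transitive, locally nonsatiated preferences with open graph (Example 4.1). We therefore ask: *exactly when is a family adequate?* We are not aware of an earlier necessary and sufficient condition. Our answer has three parts.

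1. In any Banach space, adequacy is equivalent to a condition on $\Theta$ and $\Xi$ alone: the set $\Theta$ cannot be avoided in a certain pursuit game (Theorem 3.1). Under either of the above assumptions, the pursuer needs only one move.
2. With infinitely many moves, almost transitivity can be replaced by the requirement that limits of improving sequences remain preferred to $\bar y$ (Theorem 4.1). Minimizers may then fail to be stationary, so the result cannot be obtained by proving extremality of the triple, as is done in [6].
3. If $\dim Y<\infty$, the set $\Theta$ is locally closed and $\bar y\in\operatorname{cl}\Theta\in\Xi$, then adequacy is equivalent to the existence of scalarizing functions that do not depend on the problem (Theorem 5.1).

Sect. 2 contains notation and two lemmas. Sects. 3, 4 and 5 treat the three parts in turn.

## 2 Preliminaries

The symbols $B_\rho(x)$ and $\mathbb B$ denote an open ball and the open unit ball. Products carry the maximum norm. The Hilbert space $\ell_2(\Gamma)$ has the unit vector basis $(e_\gamma)_{\gamma\in\Gamma}$.

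A functional $x^*$ belongs to the Fréchet normal cone $N^F_\Omega(x)$ if $\langle x^*,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in\Omega$. For either kind of normal cone, $D^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_{\operatorname{gph}F}(x,y)\}$. We compute Clarke normals only for convex sets, where they coincide with Fréchet normals.

In finite dimensions, $\overline N_\Omega(x)$ is the set of limits of Fréchet normals at points of $\Omega$ tending to $x$. The Fréchet subdifferential is denoted by $\partial^F$, and is empty where the function is infinite. A set $\Theta$ is *locally closed* if $\operatorname{cl}\Theta\setminus\Theta$ is closed.

Given a problem, put $G:=\operatorname{gph}F\cap(\Omega\times Y)$. This is a complete metric space.

**Lemma 2.1.** *Let $(\bar x,\bar y)$ be a minimizer at which $\{F,\Omega,\Xi\}$ is not approximately stationary. There is an $\alpha\in(0,1)$ such that, for each $(x,z)\in G\cap B_\alpha(\bar x,\bar y)$,*

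*(i) $z\notin\Theta$;*

*(ii) if $A\in\Xi$, $b\in B_\alpha(\bar y)$, $\rho\in(0,\alpha)$ and $d(b,A)<\alpha\rho$, then $b+z'-z\in A$ for some $(x',z')\in G\cap B_\rho(x,z)$.*

*Proof.* Property $(R_\alpha)$ persists when $\alpha$ decreases. Choose $\alpha<1$ satisfying it and smaller than the radius in Definition 1.1. This gives (i). For (ii), apply $(R_\alpha)$ to the points $(x,z)$ and $(x,b)$, and set $(x',z'):=(x+u,z+w)$. ∎

The next lemma adapts the easy half of Kruger's extended extremal principle [9].

**Lemma 2.2.** *Condition $(MR)_F$ implies approximate stationarity.*

*Proof.* Suppose $(R_\alpha)$ holds with $\alpha<1$, and take the objects in $(MR)_F$ for some $\varepsilon<\alpha/4$. There are $v^*\in N^F_A(y_2)$, $(x_1^*,-y^*)\in N^F_{\operatorname{gph}F}(x_1,y_1)$ and $x_2^*\in N^F_\Omega(x_2)$ with $\|v^*-y^*\|<\varepsilon$ and $\|x_1^*+x_2^*\|<\varepsilon$. Choose $e\in\mathbb B$ with $\langle v^*,e\rangle>1/2$.

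For small $\rho$, apply $(R_\alpha)$ to $(x_1,y_1)$ and $(x_2,y_2+\alpha\rho e)$. The resulting $(u,w)\in\rho\mathbb B$ satisfies
$$\langle x_1^*,u\rangle-\langle y^*,w\rangle\le o(\rho),\qquad\langle x_2^*,u\rangle\le o(\rho),\qquad\langle v^*,\alpha\rho e+w\rangle\le o(\rho).$$
Adding these inequalities gives $\alpha\rho/2\le2\varepsilon\rho+o(\rho)$, a contradiction. ∎

## 3 Set-Valued Optimization: Arbitrary Preferences

For the two stronger properties in Definition 1.2, the question has a simple answer.

**Proposition 3.1.** *The triple $\{F,\Omega,\Xi\}$ is*

*(i) extremal at every minimizer $(\bar x,\bar y)$ of every problem if and only if, for some $\rho>0$ and every $\varepsilon>0$, there is an $A\in\Xi$ with $d(\bar y,A)<\varepsilon$ and $A\cap B_\rho(\bar y)\subset\Theta$;*

*(ii) stationary at every minimizer $(\bar x,\bar y)$ of every problem if and only if, for every $\varepsilon>0$, there are $\rho\in(0,\varepsilon)$ and $A\in\Xi$ with $d(\bar y,A)<\varepsilon\rho$ and $A\cap B_\rho(\bar y)\subset\Theta$.*

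*Proof.* In both conditions, $\rho$ can be taken smaller than the radius in Definition 1.1. The inclusion then yields (1.2), which proves sufficiency.

For necessity, put $S:=Y\setminus\Theta$, $X:=Y\times\ell_2(S)$, $\bar x:=(\bar y,0)$ and
$$\Omega:=\{(v,\|v-\bar y\|e_v)\mid v\in S\},$$
and let $F$ be the projection onto $Y$. A convergent sequence in $\Omega$ tends to $\bar x$ or is eventually constant, so $\Omega$ is closed. We have $F(\Omega\cap B_\rho(\bar x))=B_\rho(\bar y)\setminus\Theta$ for all $\rho>0$. Hence $(\bar x,\bar y)$ is a minimizer, and (1.2) means that $A\cap B_\rho(\bar y)\subset\Theta$. ∎

Approximate stationarity does not require any member of $\Xi$ to lie locally inside $\Theta$. It is described by a game in which a pursuer names a small piece of a translated member of $\Xi$, and an evader must choose a displacement from that piece.

**Definition 3.1 (Unavoidable set).** Let $\varepsilon\in(0,1)$.

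(i) An *$\varepsilon$-move* is a triple $(A,b,\rho)$ with $A\in\Xi$, $b\in B_\varepsilon(\bar y)$, $\rho>0$ and $d(b,A)<\varepsilon\rho$.

(ii) An *$\varepsilon$-play* is a finite (possibly empty) or infinite sequence $\pi$ of $\varepsilon$-moves $(A_k,b_k,\rho_k)$ whose *length* $|\pi|:=\sum_k\rho_k$ is less than $\varepsilon$.

(iii) An *$\varepsilon$-strategy* $\sigma$ assigns to every nonempty finite $\varepsilon$-play, with last move $(A,b,\rho)$, a *reply* in $(A-b)\cap(\rho\mathbb B)$. The *outcome* of a play $\pi$ is
$$z(\pi):=\bar y+\sum_k\sigma(\pi|_k),$$
where $\pi|_k$ consists of the first $k$ moves.

The set $\Theta$ is *unavoidable* with respect to $\Xi$ if, for every $\varepsilon\in(0,1)$ and every $\varepsilon$-strategy, some $\varepsilon$-play has its outcome in $\Theta$.

If $\tau$ is an initial segment of $\pi$, then
$$\|z(\pi)-z(\tau)\|\le|\pi|-|\tau|. \tag{3.1}$$

**Theorem 3.1.** *The following conditions are equivalent:*

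*(i) $\Xi$ is adequate for $\Theta$;*

*(ii) $\Theta$ is unavoidable with respect to $\Xi$.*

*If $Y$ is Asplund, they are also equivalent to:*

*(iii) $(MR)_F$ holds in every problem in which $X$ is Asplund, $(\bar x,\bar y)$ is a minimizer and $(QC)_F$ is satisfied.*

*Proof.* (ii) ⇒ (i). Suppose (i) fails for some problem, and take $\alpha$ from Lemma 2.1. By induction on the number of moves, we attach to each finite $\alpha$-play $\pi$ a point $(x_\pi,z_\pi)\in G$ within distance $|\pi|$ of $(\bar x,\bar y)$.

The empty play receives $(\bar x,\bar y)$. If $\pi'$ is $\pi$ followed by $(A,b,\rho)$, Lemma 2.1(ii) gives a point $(x_{\pi'},z_{\pi'})\in G\cap B_\rho(x_\pi,z_\pi)$ with $z_{\pi'}-z_\pi\in A-b$. Thus $\sigma(\pi'):=z_{\pi'}-z_\pi$ defines an $\alpha$-strategy.

Along an infinite play the attached points form a Cauchy sequence in $G$. Hence every outcome is the second component of a point of $G\cap B_\alpha(\bar x,\bar y)$. By Lemma 2.1(i), no outcome is in $\Theta$, and (ii) fails.

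(i) ⇒ (ii). Let $\sigma$ be an $\varepsilon$-strategy with no outcome in $\Theta$. We construct a problem with a minimizer that is not approximately stationary.

*Step 1: the problem.* Let $\Pi$ be the set of finite $\varepsilon$-plays, and let $(q_j)_{j\ge1}$ enumerate the rationals in $(0,\varepsilon)$. If $\pi\in\Pi$ and $|\pi|>q_j$, let $\pi^j$ be the shortest initial segment of $\pi$ whose length exceeds $q_j$. Define
$$h(\pi):=\sum_{j:\ q_j<|\pi|}2^{-j}(|\pi|-q_j)\,e_{(j,\pi^j)}\in\ell_2(\mathbb N\times\Pi).$$
Set
$$X:=\mathbb R\times Y\times\ell_2(\mathbb N\times\Pi),\qquad x(\pi):=(|\pi|,z(\pi),h(\pi)),\qquad\Omega:=\operatorname{cl}\{x(\pi)\mid\pi\in\Pi\}.$$
Let $\bar x:=(0,\bar y,0)$, and let $F$ be the projection onto $Y$.

If $\pi'\in\Pi$ is $\pi$ followed by a move $(A,b,\rho)$, the $j$th term of $h$ changes in norm by at most $2^{-j}\rho$. Therefore
$$\|x(\pi')-x(\pi)\|\le\rho. \tag{3.2}$$

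*Step 2: $(\bar x,\bar y)$ is a minimizer.* Let $x(\pi_n)\to(s,v,g)$ with $s<\varepsilon$. It suffices to show that $v\notin\Theta$. If $s=0$, then $v=\bar y\notin\Theta$.

Let $s>0$ and fix $j$ with $q_j<s$. For large $n$, the part of $h(\pi_n)$ supported on $\{j\}\times\Pi$ is a multiple of one basis vector, and the coefficient tends to $2^{-j}(s-q_j)>0$. Since these parts converge, $\pi_n^j$ equals a fixed play $\tau_j$ for all large $n$. Moreover, $q_j<|\tau_j|\le s$.

Any two of the plays $\tau_j$ are initial segments of a common $\pi_n$. Their union is therefore a finite or infinite $\varepsilon$-play $\pi$ of length $s$. By (3.1), for large $n$,
$$\|z(\pi_n)-z(\pi)\|\le(|\pi_n|-q_j)+(s-q_j).$$
Letting $n\to\infty$ and then $q_j\uparrow s$ gives $v=z(\pi)\notin\Theta$.

*Step 3: $(R_\alpha)$ holds with $\alpha:=\varepsilon/8$.* Take $\rho$, $A$, $(x_1,y_1)$ and $(x_2,y_2)$ as in $(R_\alpha)$. Then $\|Fx_1-y_1\|<2\alpha\rho$. Choose $\pi\in\Pi$ with $\|x(\pi)-x_2\|<\alpha\rho$; in particular, $|\pi|<2\alpha$. Put
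$$c:=Fx_1-y_1+F(x(\pi)-x_2),\qquad b:=y_2+c.$$
We have $\|c\|<3\alpha\rho$, $\|b-\bar y\|<4\alpha$ and $d(b,A)<4\alpha\rho=\varepsilon\rho/2$. Hence $\pi$ followed by $(A,b,\rho/2)$ is an $\varepsilon$-play $\pi'$. Set
$$u:=x(\pi')-x_2,\qquad w:=c+\sigma(\pi').$$
By (3.2) and $\alpha<1/8$, both vectors have norm less than $\rho$. They satisfy $F(x_1+u)=y_1+w$, $x_2+u\in\Omega$ and $y_2+w=b+\sigma(\pi')\in A$. Thus (i) fails.

Finally, let $Y$ be Asplund. Theorem 1.1 gives (i) ⇒ (iii). If (ii) fails, the space $X$ constructed above is Asplund, and $(QC)_F$ holds because $F$ is a bounded linear operator. By Step 3 and Lemma 2.2, $(MR)_F$ fails. Hence (iii) ⇒ (ii). ∎

**Remark 3.1.**

(i) Under (O1) and (O5), choose $y\in\Theta\cap B_\delta(\bar y)$ with $d(\bar y,L(y))<\varepsilon^2/2$. Every reply to the single move $(\operatorname{cl}L(y),\bar y,\varepsilon/2)$ leads into $\Theta$.

(ii) Under (1.3), the same holds for the move $(\operatorname{cl}L(\bar y),\bar y-c_k,\rho)$ with $\rho$ small and $k$ large.

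(iii) The proof shows that adequacy can be tested on problems whose objective is a bounded linear operator.

## 4 Chain-Closed Level-Set Mappings

In this section, $\Theta$ and $\Xi^\delta$ are given by (1.1).

**Definition 4.1 (Chain closedness).** The mapping $L$ is *chain-closed* at $\bar y$ if $\lim y_k\in\Theta$ for every sequence satisfying
$$y_1\in\Theta,\qquad y_{k+1}\in L^-(y_k)\ \ (k\in\mathbb N),\qquad\sum_k\|y_{k+1}-y_k\|<\infty.$$

Applied to eventually constant sequences, this property gives ordinary transitivity at $\bar y$:
$$L(y)\subset\Theta\quad\text{for all }y\in\Theta. \tag{4.1}$$
If the preference is transitive, the whole sequence lies in $L^-(y_1)$, so (O5) implies chain closedness. Conditions on limits of monotone sequences are familiar from ordering principles and vector versions of Ekeland's principle; see [4] and the *limiting monotonicity* condition in [2].

**Theorem 4.1.** *Suppose that $L$ is chain-closed at $\bar y$, that $\bar y\in\operatorname{cl}\Theta$, and that $y\in\operatorname{cl}L(y)$ for all $y\in\Theta$ near $\bar y$. Then $\Xi^\delta$ is adequate for $\Theta$ for every $\delta>0$. In particular, the conclusions of Theorem 1.1 hold at every minimizer.*

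*Proof.* Let $\sigma$ be an $\varepsilon$-strategy. Choose $r\in(0,\min\{\varepsilon,\delta\})$ such that $y\in\operatorname{cl}L(y)$ for all $y\in\Theta\cap B_r(\bar y)$. Put $\rho_k:=2^{-k}r$ and $z_0:=\bar y$, and choose $y_1\in\Theta$ with $\|y_1-z_0\|<\varepsilon\rho_1$.

Suppose that moves with radii $\rho_1,\dots,\rho_{k-1}$ have produced the outcome $z_{k-1}$, and that $y_k\in\Theta$ satisfies $\|y_k-z_{k-1}\|<\varepsilon\rho_k$. Then $y_k$ and $z_{k-1}$ lie in $B_r(\bar y)$. The set $A_k:=\operatorname{cl}L(y_k)$ belongs to $\Xi^\delta$ and contains $y_k$. Hence $(A_k,z_{k-1},\rho_k)$ is an $\varepsilon$-move, and the reply produces an outcome $z_k\in A_k$. Choose $y_{k+1}\in L(y_k)$ with $\|y_{k+1}-z_k\|<\varepsilon\rho_{k+1}$. By (4.1), $y_{k+1}\in\Theta$, and the induction continues.

The resulting play has length $r<\varepsilon$, and $\|y_{k+1}-y_k\|<3\rho_k$. Its outcome $\lim z_k=\lim y_k$ lies in $\Theta$ by chain closedness. Theorem 3.1 completes the proof. ∎

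**Corollary 4.1 (Lexicographic preferences).** *Let $I$ be a well-ordered set and $f_i:Y\to\mathbb R$ $(i\in I)$ be lower semicontinuous. Let $v\in L(y)$ mean that $(f_i(v))\ne(f_i(y))$ and $f_i(v)<f_i(y)$ at the first index where these values differ. If $y\in\operatorname{cl}L(y)$ for all $y\in L^-(\bar y)$ near $\bar y$, then $\Xi^\delta$ is adequate for $\Theta$ for every $\delta>0$.*

*Proof.* The preference is irreflexive and transitive, so only chain closedness needs checking. Let $y_k\to v$ be a sequence as in Definition 4.1. If $f_i(v)=f_i(y_1)$ for all $i$, then $v\in\Theta$.

Otherwise, take the first $i$ for which the numbers $f_i(v),f_i(y_1),f_i(y_2),\dots$ are not all equal. The earlier criteria are constant on these points, so $f_i(y_k)$ is nonincreasing in $k$. Lower semicontinuity gives $f_i(v)\le f_i(y_k)$ for all $k$. Hence $f_i(v)<f_i(y_1)$, and $v\in L(y_1)\subset\Theta$. ∎

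The first example shows that Theorem 4.1 does not extend to stationarity, that the whole family $\Xi^\delta$ cannot be replaced by the single set $\operatorname{cl}L(\bar y)$, and that transitivity cannot replace chain closedness.

**Example 4.1.** Let $X=\Omega:=\mathbb R$, $Y:=\mathbb R^2$, $F(x):=(x,0)$, $\bar x:=0$, $\bar y:=0$ and $\delta:=1/2$. Consider the lexicographic preference with criteria
$$f_n(\xi,\eta):=-|\eta|\max\{\xi-2^{-n},0\}\qquad(n=1,2,\dots).$$
Then $\Theta=\{(\xi,\eta)\mid\xi>0,\ \eta\ne0\}$, and $(\bar x,\bar y)$ is a minimizer. Increasing $|\eta|$ improves any point of $\Theta$. By Corollary 4.1, the triple $\{F,\Omega,\Xi^\delta\}$ is approximately stationary.

(i) *The triple is not stationary.* Let $y=(\xi,\eta)\in\Theta$ with $2^{-n-1}<\xi\le2^{-n}$. Then
$$\{(\xi',\eta')\mid\xi'>2^{-n},\ \eta'\ne0\}\subset L(y)\subset\{(\xi',\eta')\mid\xi'>2^{-n-1}\}.$$
If $A:=\operatorname{cl}L(y)$ satisfies $d(0,A)<\rho/2$, then $2^{-n}<\rho$, and the point $(2^{-n},0)$ violates (1.2). For $A=\operatorname{cl}L(0)$, the origin violates (1.2).

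(ii) *The set $\operatorname{cl}L(0)$ alone gives no multipliers.* For any family of half-planes $\{\xi\ge c\}$, the vector $y^*$ in $(MR)$ must be close to $(-1,0)$. Then $D^*F(x_1,y_1)(y^*)$ is close to $-1$, while $N_\Omega(x_2)=\{0\}$. So $(MR)$ fails.

(iii) *Transitivity is not enough.* The mapping $\widetilde L(\xi,\eta):=\{(\xi',\eta')\mid\xi'>\xi,\ \eta'\ne0\}$ defines an irreflexive transitive preference with open graph, and $y\in\operatorname{cl}\widetilde L(y)$ for all $y$. It has the same set $\Theta$, hence the same minimizer. The closures of its level sets are half-planes, so $(MR)$ fails by (ii), although $(QC)$ holds.

A convex cone containing $0$ is *ideally convex* if it contains the sum of every absolutely convergent series of its elements. Ideal convexity was introduced by Lifshits [10] and is a standard tool in convex open mapping theorems. The next corollary substitutes it for closedness of the ordering cone in the Pareto multiplier rule of [6, Sect. 3]; compare [13,14]. No convexity of $F$ or $\Omega$ is assumed.

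**Corollary 4.2 (Non-closed ordering cones).** *Let $K\ne\{0\}$ be a pointed ideally convex cone and $L(y):=y-K$. At every minimizer, and in particular at every local Pareto solution, the conclusions of Theorem 1.1 hold for $\Xi^\delta$ with*
$$y^*\in K^++\varepsilon\mathbb B,\qquad K^+:=\{v^*\mid\langle v^*,v\rangle\ge0\text{ for all }v\in K\}.$$

*Proof.* The limit of a sequence in Definition 4.1 has the form $\bar y-k_0-k$ with $k_0\in K\setminus\{0\}$ and $k\in K$. It belongs to $\Theta$ because $K$ is pointed. The other assumptions of Theorem 4.1 are immediate, and all normals to $y-\operatorname{cl}K$ belong to $K^+$. ∎

Cones with the same closure, and hence the same dual cone, can behave differently.

**Example 4.2.** Let $Y:=L^2[0,1]$ and $\bar y:=0$, and let $Y_+$ be the cone of nonnegative functions.

(i) Let $K$ consist of the elements of $Y$ having a lower semicontinuous representative with values in $[0,+\infty]$. Countable sums of such functions are lower semicontinuous, so Corollary 4.2 applies. Also, $\operatorname{cl}K=Y_+$.

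We claim that, for any $c\in Y$ and $\lambda>0$, there is a measurable set $T$ with $c+\lambda\mathbf 1_T\notin K$. Choose $a\in\mathbb R$ such that $S:=\{a\le c<a+\lambda/2\}$ has positive measure. For each rational interval $J$ with $|S\cap J|>0$, remove from $S\cap J$ a subset of positive measure. Take these subsets so small that the remainder $T\subset S$ has positive measure.

If $c+\lambda\mathbf 1_T$ had a lower semicontinuous representative $g$, the open set $\{g>a+\lambda/2\}$ would contain almost all of $T$. It would thus contain a rational interval $J$ with $|T\cap J|>0$. But $g<a+\lambda/2$ almost everywhere on $(S\setminus T)\cap J$, which has positive measure. This proves the claim.

Consequently, $K$ contains no nonempty relatively open part of a translate of $\operatorname{cl}K$. Conditions (O5) and (1.3), and both conditions of Proposition 3.1, therefore fail.

(ii) Let $K$ instead be the cone of continuous, or of bounded, nonnegative functions. Again $\operatorname{cl}K=Y_+$. Choose an essentially unbounded $q\in Y_+$ with $\|q\|=1/2$. Let $F$ be the identity on $X:=Y$, and put
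$$\Omega:=\{x\mid x\le-\|x\|q\}.$$
This is a closed convex cone whose nonzero elements are unbounded. Hence $(0,0)$ is a Pareto solution, and $(QC)$ holds.

For a unit vector $v^*\in K^+=Y_+$, the vector $u:=-v^*-2q$ satisfies $\|u\|\le2$, $u\in\Omega$ and $\langle v^*,u\rangle\le-1$. Every normal $x^*$ to $\Omega$ satisfies $\langle x^*,u\rangle\le0$. Thus $\|v^*+x^*\|\ge1/2$, and $(MR)$ fails.

## 5 Set-Valued Optimization: Finite-Dimensional Image Space

Let $Y$ be Euclidean and identified with its dual. Define
$$\Lambda_\gamma:=\{y^*\in N_A^F(a)\mid\|y^*\|=1,\ A\in\Xi,\ a\in A\cap B_\gamma(\bar y)\},\qquad\Lambda:=\bigcap_{\gamma>0}\operatorname{cl}\Lambda_\gamma.$$
The set $\Lambda$ corresponds to the unit vectors of the extended normal cone in [12]. By compactness, for each $\varepsilon>0$ we have $\Lambda_\gamma\subset\Lambda+\varepsilon\mathbb B$ for all small $\gamma$.

Scalarizing functions are a standard means of proving multiplier rules; see, for instance, [3]. The next theorem gives a converse. Its assumptions hold in the setting (1.1) whenever $\bar y\in\operatorname{cl}\Theta$ and either $L(\bar y)$ is open or $L^-(\bar y)$ is closed. No transitivity is required.

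**Theorem 5.1.** *Let $\Theta$ be locally closed and $\bar y\in\operatorname{cl}\Theta\in\Xi$. The following conditions are equivalent:*

*(i) $\Xi$ is adequate for $\Theta$;*

*(ii) for every closed set $\Omega\subset\mathbb R\times Y$ containing $(0,\bar y)$ and disjoint from $\mathbb R\times\Theta$, there is a $y^*\in\Lambda$ with $(0,-y^*)\in\overline N_\Omega(0,\bar y)$;*

*(iii) for every $\varepsilon>0$, there are $r\in(0,\varepsilon)$ and a lower semicontinuous function $\varphi:Y\to[0,+\infty]$ such that $\varphi(\bar y)<\varepsilon r$, $\varphi^{-1}(0)\subset\Theta$, and*
$$\partial^F\varphi(y)\subset[1,+\infty)\cdot(\Lambda+\varepsilon\mathbb B)\quad\text{for all }y\in B_r(\bar y)\text{ with }\varphi(y)>0. \tag{5.1}$$

The construction of $\varphi$ uses two devices from differential games: the extremal aiming of Krasovskii and Subbotin [8], and the derivation of subgradient inequalities from dynamic programming, as in Evans and Souganidis [7].

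*Proof.* The set $E:=\operatorname{cl}\Theta\setminus\Theta$ is closed and contains $\bar y$.

(i) ⇒ (ii). Apply Theorem 1.1 to the projection $F:\mathbb R\times Y\to Y$ at $\bar x:=(0,\bar y)$. The inclusion in $(MR)_F$ becomes $0\in(0,y^*)+N^F_\Omega(x_2)+\varepsilon\mathbb B$. Let $\varepsilon\downarrow0$ and pass to a convergent subsequence of the unit vectors $y^*$.

(ii) ⇒ (iii). Given $\varepsilon>0$, choose a positive $\gamma<\min\{1/2,\varepsilon/4\}$ with $\Lambda_\gamma\subset\Lambda+(\varepsilon/2)\mathbb B$. For $y^*\in\Lambda_\gamma$, define the compact convex set
$$W(y^*):=\{h\mid\|h\|\le1,\ \langle y^*,h\rangle\le-\gamma\}.$$
Consider a second game, whose moves are pairs $(y^*,\rho)\in\Lambda_\gamma\times(0,+\infty)$ and whose replies belong to $\rho W(y^*)$. Lengths, strategies and outcomes are defined as before, except that a play may start at any $z\in Y$ and have any finite length. Put
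$$D_n:=\{y\in\operatorname{cl}\Theta\mid d(y,E)\ge1/n\}.$$
These are closed subsets of $\Theta$. Let $V_n(z)$ be the supremum of all $\ell\ge0$ for which some strategy keeps the outcome of every play from $z$ of length less than $\ell$ outside $D_n$.

*Step 1: $\inf_nV_n(\bar y)=0$.* Suppose that $V_n(\bar y)>\ell$ for all $n$, where $0<\ell<\gamma/2$, and choose corresponding strategies $\sigma_n$. Let $Z_n\subset\mathbb R\times Y$ consist of the pairs (length, outcome) of all finite plays from $\bar y$ of length less than $\ell$ under $\sigma_n$.

Let $Z$ be the set of cluster points of sequences $(s_n,z_n)\in Z_n$. It is closed and contains $(0,\bar y)$. By compactness of $W(y^*)$,
$$(s,z)\in Z,\ \ y^*\in\Lambda_\gamma,\ \ 0<\rho<\ell-s\quad\Longrightarrow\quad(s+\rho,z+\rho h)\in Z\ \text{ for some }h\in W(y^*). \tag{5.2}$$

We claim that $z\notin\Theta$ whenever $(s,z)\in Z$ and $s<\ell$. Suppose otherwise, and take $(s_n,z_n)\in Z_n$ converging to $(s,z)$ along a subsequence. Then $d_n:=d(z_n,\operatorname{cl}\Theta)\to0$.

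Continue the play leading to $z_n$ as follows. At a position $v\notin\operatorname{cl}\Theta$, choose a nearest point $a\in\operatorname{cl}\Theta$, put $d:=\|v-a\|$, and make the move $((v-a)/d,\gamma d)$. Every reply $w$ satisfies
$$\|v+w-a\|^2\le d^2-2\gamma^2d^2+\gamma^2d^2\le(1-\gamma^2/2)^2d^2.$$
The continuation therefore has length at most $2d_n/\gamma$. For large $n$, the total length stays below $\ell$. In particular, $\|a-\bar y\|\le2\|v-\bar y\|<\gamma$ at each step. Since $\operatorname{cl}\Theta\in\Xi$, all these moves are admissible.

The outcome $z_n'$ of the continued, possibly infinite, play lies in $\operatorname{cl}\Theta$, and $z_n'\to z\notin E$. Thus $z_n'\in D_n$ for large $n$, contrary to the choice of $\sigma_n$. The claim follows.

The set $\Omega:=\{(s,z)\in Z\mid s\le\ell/2\}$ now satisfies the assumptions of (ii). Let $(\beta,p)\in N^F_\Omega(s,z)$ with $s<\ell/2$, and let $y^*\in\Lambda_\gamma$. Letting $\rho\downarrow0$ in (5.2), we find $h\in W(y^*)$ with $\beta+\langle p,h\rangle\le0$. Hence $\beta+\langle p+y^*,h\rangle\le-\gamma$, and so
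$$|\beta|+\|p+y^*\|\ge\gamma.$$
This inequality passes to all $(\beta,p)\in\overline N_\Omega(0,\bar y)$ and $y^*\in\Lambda$, contradicting (ii).

*Step 2: the function $\varphi$.* Fix $r\in(0,\varepsilon)$ and choose $n$ with $V_n(\bar y)<\varepsilon r$. Write $V:=V_n$ and $D:=D_n$. Then $V=0$ on $D$, and $V\ge d(\cdot,D)$, because a play moves its starting point by at most its length. Let $\varphi$ be the lower semicontinuous envelope of $V$. Then $\varphi(\bar y)<\varepsilon r$ and $\varphi^{-1}(0)=D\subset\Theta$.

*Step 3: its subgradients.* Let $\varphi(y)>0$ and $p\in\partial^F\varphi(y)$. Put
$$H:=\{h\mid\|h\|\le1,\ \langle p,h\rangle\ge-1/2\}.$$
Suppose that, for every $y^*\in\Lambda_\gamma$, there is a point $h(y^*)\in H\cap W(y^*)$. We show that
$$V(z)\ge\theta+\inf_{h\in H}V(z+\theta h)\qquad\text{whenever }0<\theta<d(z,D). \tag{5.3}$$

Let $\ell\ge0$ be smaller than the infimum. Starting from $z$, the evader answers each move $(y^*,\rho)$ by $\rho h(y^*)$ as long as the total length stays below $\theta$. Split the radius of the first move that reaches or passes $\theta$ as $\rho=\rho'+\rho''$, where $\rho'$ brings the length exactly to $\theta$. By convexity of $H$, the displacement $\rho'h(y^*)$ leads to a point $z+\theta h$ with $h\in H$.

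From that point, the evader follows a strategy avoiding $D$ for all lengths less than $\ell$, treating $(y^*,\rho'')$ as its first move if $\rho''>0$. The combined reply to the split move is admissible because $W(y^*)$ is convex. Plays of length at most $\theta$ cannot reach $D$. Hence all plays of length less than $\theta+\ell$ end outside $D$, which proves (5.3).

Apply (5.3) along a sequence $z_k\to y$ with $V(z_k)\to\varphi(y)$. Lower semicontinuity of $\varphi$ and compactness of $H$ give, for small $\theta$,
$$\varphi(y)\ge\theta+\min_{h\in H}\varphi(y+\theta h)\ge\varphi(y)+\theta/2-o(\theta),$$
which is impossible.

Thus some $y^*\in\Lambda_\gamma$ satisfies $\langle p,h\rangle<-1/2$ for all $h\in W(y^*)$. Write $p=\mu y^*+p'$ with $p'\perp y^*$, and take $h:=-\gamma y^*+p'/(2\|p'\|)$, omitting the last term if $p'=0$. This gives $-\gamma\mu+\|p'\|/2<-1/2$. Therefore $\mu>1$ and $\|p'\|<2\gamma\mu$, so
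$$p\in\mu(y^*+2\gamma\mathbb B)\subset\mu(\Lambda+\varepsilon\mathbb B).$$
This proves (5.1).

(iii) ⇒ (i). Suppose (i) fails for some problem, and take $\alpha$ from Lemma 2.1. Choose $r$ and $\varphi$ in (iii) for some $\varepsilon<\alpha/6$. The compact set $\varphi^{-1}(0)\cap\operatorname{cl}B_r(\bar y)$ is disjoint from $E$, so its distance from $E$ exceeds $2\rho_0$ for some $\rho_0\in(0,\alpha/2)$. Choose $\lambda>0$ with $\sqrt{2\lambda\varepsilon r}<\min\{r/2,\alpha\rho_0\}$, and set
$$\varphi_\lambda(z):=\min_{v\in Y}\Big\{\varphi(v)+\frac{\|z-v\|^2}{2\lambda}\Big\}.$$
This function is continuous and nonnegative, and $\varphi_\lambda(\bar y)<\varepsilon r$. Ekeland's variational principle on $G$ gives $(x,z)\in G\cap B_{r/2}(\bar x,\bar y)$ with $\varphi_\lambda(z)<\varepsilon r$ and
$$\varphi_\lambda(z')\ge\varphi_\lambda(z)-2\varepsilon\|(x',z')-(x,z)\|\quad\text{for all }(x',z')\in G. \tag{5.4}$$
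Let $v$ attain the minimum defining $\varphi_\lambda(z)$. Then $\|z-v\|<\min\{r/2,\alpha\rho_0\}$, $v\in B_r(\bar y)$, and $p:=(z-v)/\lambda\in\partial^F\varphi(v)$.

*Case 1: $\varphi(v)=0$.* Lemma 2.1(ii) with $(A,b,\rho)=(\operatorname{cl}\Theta,z,\rho_0)$ gives $(x',z')\in G\cap B_\alpha(\bar x,\bar y)$ with $z'\in\operatorname{cl}\Theta$ and $\|z'-v\|<2\rho_0$. Then $z'\notin E$, so $z'\in\Theta$, contrary to Lemma 2.1(i).

*Case 2: $\varphi(v)>0$.* Since $\Lambda+\varepsilon\mathbb B\subset\Lambda_\alpha+\varepsilon\mathbb B$, condition (5.1) gives $p=\mu(y^*+e)$. Here $\mu\ge1$, $\|e\|<\varepsilon$, and $y^*$ is a unit Fréchet normal to some $A\in\Xi$ at a point $a\in B_\alpha(\bar y)$.

For small $\rho$, apply Lemma 2.1(ii) with $b:=a+\alpha\rho y^*/2$. We obtain $(x',z+w)\in G\cap B_\rho(x,z)$ with $b+w\in A$, and hence $\langle y^*,w\rangle\le-\alpha\rho/2+o(\rho)$. By (5.4),
$$-2\varepsilon\rho\le\varphi_\lambda(z+w)-\varphi_\lambda(z)\le\langle p,w\rangle+\frac{\|w\|^2}{2\lambda}\le(\varepsilon-\alpha/2)\rho+o(\rho).$$
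Thus $\alpha\le6\varepsilon$, a contradiction. ∎

**Remark 5.1.**

(i) Under the assumptions of Theorem 5.1, adequacy depends on $\Xi$ only through $\Lambda$. Testing problems in dimension $\dim Y+1$ settles it for all Banach decision spaces.

(ii) Under (O1) and (O5), one can take $\varphi=d(\cdot,\operatorname{cl}L(y))$ for a suitable $y\in\Theta$. Condition (iii) identifies the properties of this distance function that the multiplier rule needs.

(iii) The proof uses local compactness of $Y$. Theorems 3.1 and 4.1 hold in all Banach spaces, but no infinite-dimensional version of Theorem 5.1 is claimed.
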